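# A CONVERSE TO THE EQUIVARIANT HAHN-BANACH THEOREM FOR LATTICES OF VECTOR-VALUED FUNCTIONS, WITH APPLICATIONS TO OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let a countable group act nonsingularly on a standard probability space $\Omega$, let $E$ be a nonzero separable F-lattice, and let $R$ be the Dedekind completion of $L^0(\Omega,E)$. We prove that the equivariant Hahn-Banach theorem holds for $R$-valued operators if and only if the action is amenable and either the action is smooth or $E$ is a $\rho$-space. The same condition characterizes the equivariant sandwich, Moreau-Rockafellar, Farkas and Kuhn-Tucker theorems. It follows that, for every infinite group, the equivariant Hahn-Banach theorem fails for some isometric action on an order continuous F-lattice. In particular, a problem of Boccuto has a negative answer even for such ranges.

2020 Mathematics Subject Classification: 46A22, 46A40, 28A60, 37A20, 43A07, 46N10.

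Keywords: vector lattice, $\rho$-space, amenable action, Hahn-Banach theorem, uniformly exhaustive submeasure, sandwich theorem, Kuhn-Tucker theorem.

## 1. Introduction

By the Hahn-Banach-Kantorovich theorem, a sublinear operator with values in a Dedekind complete vector lattice $R$ dominates a linear one. If the sublinear operator is invariant under an amenable group, then the linear one can be chosen invariant, whatever $R$ is (see, e.g., [5, 8, 18]). Equivariant operators, for which the group acts on $R$ as well, are harder to treat. Boccuto [6, 7] obtained equivariant Hahn-Banach, sandwich, duality and Kuhn-Tucker theorems when $R$ is a $\rho$-space, that is, when $R$ has enough order continuous functionals defined on order dense ideals. He left open the case of an arbitrary Dedekind complete range [7, Section 3]. The question is thus whether real functionals, and hence measures, are only a tool of the proof or are forced by the conclusion.

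We show that, for lattices of vector-valued functions, they are forced. A converse has to refer to a nontrivial action, and every separable F-lattice $E$ (for instance, every separable Banach lattice) gives rise to natural ones: a countable group acts nonsingularly on a standard probability space $\Omega$, and so on the Dedekind completion of $L^0(\Omega,E)$. Theorem 3.1 determines exactly which of these ranges satisfy the equivariant Hahn-Banach theorem. For a free measure preserving action of an infinite group and $E\neq\{0\}$, it holds if and only if the group is amenable and $E$ is a $\rho$-space. Together with Talagrand's solution of Maharam's problem [19], this yields counterexamples for every infinite group, with order continuous F-lattices as ranges. These lattices are super Dedekind complete and have the $d$-property, so the regularity conditions used in [7] cannot replace the $\rho$-space hypothesis. We do not classify arbitrary actions on arbitrary Dedekind complete lattices.

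The main new point is the necessity of the $\rho$-space condition. Sufficiency for amenable groups and $\rho$-space ranges is due to Boccuto, and we adapt it to actions amenable in the sense of Zimmer [20]. For operator systems, the corresponding extension property is Hamana's $G$-injectivity [11]. The closest negative result known to us is that of Kechris and Miller [14]: a countable Borel equivalence relation with a Baire measurable assignment of means to its classes is generically smooth. It is a result on Baire category, and does not concern order continuous ranges.

Our proof builds a countable system of linear equations, every finite part of which is solvable. The equivariant Hahn-Banach theorem would solve the whole system. A solution forces uniform exhaustivity, and the Kalton-Roberts theorem [12] then produces a measure. The sparse tree-like configurations in the system are modelled on those of [15, 17]. The pairing of small sets in one variable with large disjoint sets in another was used by Farah and Zapletal [10, Lemma 2.5] to extend Christensen's work [9] on the failure of Fubini's theorem for submeasures.

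## 2. Preliminaries

All vector lattices are real and Archimedean; for standard facts we refer to [2, 3]. We write $e>0$ iff $e\ge0$ and $e\ne0$. The ideal of $E$ generated by $e$ is denoted by $E_e$. In a Dedekind complete lattice, $P_e$ is the projection onto the band generated by $e$.

A vector lattice $E$ is a *$\rho$-space* iff the order continuous real functionals defined on its order dense ideals separate its points (see [7, 16]). We call $e>0$ *measured* iff $E_e$ carries a strictly positive order continuous real functional. Passing to the carriers of the functionals, one obtains the form of the definition which we use: $E$ is a $\rho$-space iff every $x>0$ dominates a measured element.

Let $G$ be a group. A *$G$-space* is a vector space with a linear action of $G$. A *$G$-lattice* is a Dedekind complete vector lattice on which $G$ acts by positive linear maps; these are then lattice automorphisms. A map $U$ is *equivariant* iff $U(gx)=gU(x)$ for all $g$ and $x$. A $G$-lattice $R$ has the *Hahn-Banach property* iff every equivariant sublinear operator from a $G$-space into $R$ dominates an equivariant linear operator.

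For a $G$-lattice $R$, let $\ell^\infty(G,R)$ be the space of order bounded families $x=(x_h)_{h\in G}$ in $R$. Let $\ell^1(G,R)$ consist of those for which $\sigma(x)=\sum_h|x_h|$ exists in $R$. Both are $G$-lattices under $(gx)_h=g(x_{g^{-1}h})$.

An *F-lattice* is a vector lattice with a complete F-norm such that $|x|\le|y|$ implies $\|x\|\le\|y\|$. It is *order continuous* iff $x_\alpha\downarrow0$ implies $\|x_\alpha\|\to0$. This holds iff every order bounded disjoint sequence tends to $0$, and in that case the lattice is super Dedekind complete (see [2]). An order continuous F-lattice also has the *$d$-property* of [7]: if $a_{i,j}\downarrow_j0$ for each $i$, then some sequence $(a_{i,k(i)})_i$ is order bounded. Indeed, it is enough to take $\|a_{i,k(i)}\|\le2^{-i}$ and to sum.

A submeasure $\nu$ on a Boolean algebra is *uniformly exhaustive* iff for each $\varepsilon>0$ there is $N$ such that, among any $N$ disjoint elements, one has submeasure less than $\varepsilon$. We recall two results.

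**Theorem 2.1** (Kalton and Roberts [12]). *If $\nu$ is a uniformly exhaustive submeasure, then there is a finite, finitely additive measure $m\ge0$ such that $\nu(a_n)\to0$ if and only if $m(a_n)\to0$.*

**Theorem 2.2** (Talagrand [19, Theorems 1.1 and 1.2]). *There is a nontrivial complete Boolean algebra which carries a strictly positive order continuous submeasure $\nu$, is separable for the associated metric, and carries no nonzero finite countably additive measure.*

For this $\nu$, the space $L^0(\nu)$, with convergence in submeasure, is a separable order continuous F-lattice without measured elements. So it is not a $\rho$-space.

From now on, except in Corollary 3.8, $G$ is a countable group acting by Borel maps on a standard probability space $(\Omega,\mu)$. The action is *nonsingular*, that is, it preserves null sets. We put $\operatorname{Fix}(g)=\{t:gt=t\}$.

The action is *smooth* iff there is a Borel set $T$ which meets each orbit at most once and satisfies $\mu(GT)=1$. It is *amenable* iff there is an equivariant linear map $M:\ell^\infty(G,L^\infty(\Omega))\to L^\infty(\Omega)$ with $M(x)\le\bigvee_hx_h$. Such a map is just an equivariant conditional expectation, and this notion agrees with that of Zimmer (see [1, 20]). Every action of an amenable group is amenable, and a measure preserving action is amenable only if $G$ is.

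**Proposition 2.3** (see [4, Théorème 3.3]). *If the action is amenable, then there are finitely supported families $(\xi_n(h))_{h\in G}$ of nonnegative simple functions on $\Omega$, with $\sum_h\xi_n(h)=1$, such that for every $g\in G$*
$$\eta_{n,g}=\sum_h|\xi_n(gh)-g\xi_n(h)|\longrightarrow0\quad\text{almost everywhere.}$$

The usual formulation gives a net and convergence in $L^1$. The one above follows by approximation and passage to a subsequence.

Let $E\ne\{0\}$ be a separable F-lattice. Truncating its F-norm, we assume that $\|\cdot\|\le1$. Let $R_0=L^0(\Omega,E)$ be the F-lattice of classes of Borel functions $f:\Omega\to E$, with F-norm $\int\|f(t)\|\,d\mu$. We denote its Dedekind completion by $R=R(\Omega,E)$. If $E$ is order continuous, then so is $R_0$, by dominated convergence, and $R=R_0$.

The action $(gf)(t)=f(g^{-1}t)$ extends to $R$ and makes it a $G$-lattice. We identify the elements of $E$ with constant functions, which are fixed by $G$. For a Borel set $A$, multiplication by $1_A$ extends to a band projection of $R$, again denoted by $1_A$. We have
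$$g1_Ag^{-1}=1_{gA},\qquad 1_{\operatorname{Fix}(g)}\,g=1_{\operatorname{Fix}(g)},\qquad \bigvee_n1_{A_n}=1_{\bigcup_nA_n}.\tag{1}$$

A point $v\in E$ is an *essential value* of $f\in R_0$ iff $\mu\{t:\|f(t)-v\|<\varepsilon\}>0$ for all $\varepsilon>0$. By separability, each $f>0$ has an essential value $v>0$. In that case $f\wedge e>0$ whenever $e\in E$ and $0<e\le v$.

**Remark 1.** When $E$ is order continuous, an equivariant operator $U:X\to R$ is a stationary random $E$-valued operator, since $U(gx)(gt)=U(x)(t)$. The Hahn-Banach property then asks for a linear minorant which is both measurable in $t$ and stationary.

## 3. The main results

**Theorem 3.1.** *Let a countable group $G$ act nonsingularly on a standard probability space $\Omega$, let $E\neq\{0\}$ be a separable F-lattice, and let $R=R(\Omega,E)$. The following are equivalent.*

3.1.1) *$R$ has the Hahn-Banach property.*

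3.1.2) *Every increasing equivariant sublinear operator from a $G$-lattice into $R$ dominates an equivariant linear operator.*

3.1.3) *The action is amenable, and either it is smooth or $E$ is a $\rho$-space.*

We begin with a metric description of separable $\rho$-spaces. For $x\in E^+$, put
$$\kappa(x)=\inf_N\ \sup\Big\{\min_{j\le N}\|y_j\|:\ y_1,\dots,y_N\in[0,x]\text{ pairwise disjoint}\Big\}.$$
Clearly $\kappa(x)\le\|x\|$. Birkhoff's inequality gives
$$\|y-y\wedge z\|\le\|x-z\|\qquad\text{whenever }0\le y\le x,\ z\ge0,\tag{2}$$
and therefore $|\kappa(x)-\kappa(z)|\le\|x-z\|$.

**Lemma 3.2.**

3.2.1) *If $e>0$ and $\kappa(e)=0$, then $E_e$ carries a strictly positive linear functional $\varphi$ which is continuous on $[-e,e]$. Moreover $R_e\subset R_0$, and $e$ is measured both in $E$ and in $R$.*

3.2.2) *$E$ is a $\rho$-space if and only if every $u>0$ dominates some $e>0$ with $\kappa(e)=0$.*

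3.2.3) *If $E$ is a $\rho$-space, then so is $R$.*

P r o o f. We prove 3.2.1). Let $J$ be the closure of $E_e$. Disjoint sequences in $[0,e]$ tend to $0$. If $z\in J^+$, then $z\wedge ke\to z$ as $k\to\infty$, so by (2) disjoint sequences in $[0,z]$ tend to $0$ too. Thus $J$ is order continuous, and in particular Dedekind complete.

On the components of $e$, the F-norm is a strictly positive, uniformly exhaustive submeasure. Let $m$ be given by Theorem 2.1. It is strictly positive, so by Freudenthal's theorem it extends to a strictly positive linear functional $\varphi$ on $E_e$. For $x\in[0,2e]$ and $\eta>0$, the component $c=P_{(x-\eta e)^+}e$ satisfies
$$\eta c\le x\le\eta e+2c.$$
If $\|x\|\to0$ with $\eta$ fixed, then $\|c\|\to0$, so $m(c)\to0$ and $\limsup\varphi(x)\le\eta\varphi(e)$. Hence $\varphi$ is continuous on $[-e,e]$. As $J$ is order continuous, so is $\varphi$.

The ideal $L^0(\Omega,J)$ of $R_0$ is an order continuous F-lattice. Being Dedekind complete, it is also an ideal of $R$, and so it contains $R_e$. The functional $f\mapsto\int\varphi(f(t))\,d\mu$ is strictly positive on $R_e$. By dominated convergence it is continuous on order intervals, hence order continuous.

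The "if" part of 3.2.2) follows. For the converse, suppose that $E$ is a $\rho$-space and that, for some $u>0$, we have $\kappa(x)>0$ whenever $0<x\le u$. Decreasing $u$, we may assume that $E_u$ carries a strictly positive order continuous functional $\psi$ with $\psi(u)=1$. For $y\in[0,u]$, put $s(y)=\sup_n\psi(u\wedge ny)$. The values of $s$ on a disjoint family have sum at most $1$. So, given a dense sequence $(x_k)_{k\ge1}$ in $[0,u]$, we can choose $y_k\in[0,x_k]$ with
$$\|y_k\|\ge\kappa(x_k)/2,\qquad s(y_k)\le4^{-k}.$$

The elements $z_n=u\wedge n(y_1+\dots+y_n)$ increase, and $\psi(z_n)\le1/3$. Hence $u-z_n$ does not decrease to $0$, and there is $x>0$ with $x\le u-z_n$ for all $n$. For $n\ge k$ we get
$$x\wedge y_k\le(u-ny_k)^+\wedge y_k\le u/n,$$
so $x\wedge y_k=0$. By (2), $\kappa(x_k)/2\le\|x_k-x\|$. Thus $\kappa(x)\le3\|x_k-x\|$ for every $k$, and $\kappa(x)=0$, a contradiction.

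Finally, let $E$ be a $\rho$-space and $0<r\in R$. Choose $f\in R_0$ with $0<f\le r$, an essential value $v>0$ of $f$, and $0<e\le v$ with $\kappa(e)=0$. By 3.2.1), $f\wedge e$ is a measured element of $R$ below $r$. This proves 3.2.3). □

**Lemma 3.3.** *Suppose that the action is smooth, and let $Z$ be $R$ or $L^\infty(\Omega)$. Let $X$ be a $G$-space and $U:X\to Z$ be equivariant and sublinear. Assume that some linear $L'\le U$ satisfies*
$$1_{\operatorname{Fix}(g)}L'(gx-x)=0\qquad\text{for all }g\in G,\ x\in X.\tag{3}$$
*Then $U$ dominates an equivariant linear operator.*

P r o o f. Let $T$ be as in the definition of smoothness, and put $L^k=kL'k^{-1}\le U$ for $k\in G$. Given $g,k\in G$, let $s=g^{-1}k$. Then $gT\cap kT\subset k\operatorname{Fix}(s)$. By (1) and (3),
$$1_{\operatorname{Fix}(s)}s^{-1}L's=1_{\operatorname{Fix}(s)}L'.$$
Conjugating by $k$, we see that $L^g(x)$ and $L^k(x)$ agree on $gT\cap kT$. All these elements lie in $[-U(-x),U(x)]$. Hence there is a unique $L(x)\in Z$ with $1_{kT}L(x)=1_{kT}L^k(x)$ for all $k$, and $L(x)\le U(x)$. By uniqueness, $L$ is linear. For $h\in G$, the element $h^{-1}L(hx)$ satisfies the same equations, so $L$ is equivariant. □

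**Proposition 3.4.** *Condition* 3.1.3) *implies* 3.1.1).

P r o o f. Let $U:X\to R$ be equivariant and sublinear. By the Hahn-Banach-Kantorovich theorem there is a linear $L_0\le U$. With $\xi_n$ as in Proposition 2.3, put
$$L_n(x)=\sum_h\xi_n(h)\,hL_0(h^{-1}x).$$
Each $L_n$ is linear and $L_n\le U$. Replacing $h$ by $gh$ in the sum for $L_n(gx)$, we obtain
$$|L_n(gx)-gL_n(x)|\le\eta_{n,g}\cdot g\big(|U(x)|+|U(-x)|\big).\tag{4}$$
Since $\eta_{n,g}\le2$ and $\eta_{n,g}\to0$ almost everywhere, the right-hand side order converges to $0$, by (1).

Suppose first that the action is smooth. Choose a linear $L'$ dominated by the sublinear operator $\limsup_nL_n\le U$. Then $\liminf_nL_n\le L'\le\limsup_nL_n$. So (3) follows from (1) and (4), and Lemma 3.3 applies.

Suppose now that $E$ is a $\rho$-space. By 3.2.3), so is $R$. For $0<v\in R$, the order continuous dual $R_v^\times$ separates the points of $R_v$. Indeed, let $r\in R_v$ with $r^+>0$. Take a measured $e\le r^+$, with functional $\varphi$, and a nonzero component $c$ of $v$ lying in $R_e$. Then $\varphi\circ P_c\in R_v^\times$ and $\varphi(P_cr)>0$. Consequently the order intervals of $R_v$ are $\sigma(R_v,R_v^\times)$-compact, by Nakano's theorem (see [3]).

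Fix a free ultrafilter on $\mathbb N$. For a sequence $(r_n)$ in $[-v,v]$, let $\operatorname{Lim}r_n$ be its $\sigma(R_v,R_v^\times)$-limit along this ultrafilter. The limit does not change when $v$ is increased, because order continuous functionals restrict to order continuous functionals on ideals. So $\operatorname{Lim}$ is a positive linear map on all order bounded sequences, and it commutes with every lattice automorphism of $R$. It fixes constants and ignores finitely many terms, so it lies between $\liminf$ and $\limsup$. Therefore $L(x)=\operatorname{Lim}L_n(x)$ is linear and dominated by $U$, and by (4) it is equivariant. □

We turn to necessity. The next lemma provides many quadruples of points, divided at each scale into finitely many classes. If one class is selected at each of finitely many scales, then the associated equations can be solved.

**Lemma 3.5.** *Suppose that the action is not smooth. Then there are a Borel set $\Omega_0$ of positive measure and Borel sets $\mathcal H_n\subset\Omega^4$, $n\ge1$, with finite Borel partitions $\mathcal H_n=\mathcal H_{n,1}\cup\dots\cup\mathcal H_{n,N_n}$, such that each quadruple of $\mathcal H_n$ lies in a single orbit and the following hold.*

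3.5.1) *If $A\subset\Omega_0$ is Borel and $\mu(A)>2/n$, then $A^4\cap\mathcal H_n\ne\emptyset$.*

3.5.2) *For every $n$ and every $\mathbf j=(j_1,\dots,j_n)$ with $1\le j_k\le N_k$, there is a Borel set $C_{\mathbf j}$ whose indicator function $\chi$ satisfies*
$$\chi(t_1)+\chi(t_2)-\chi(t_3)-\chi(t_4)=1\tag{5}$$
*for all $(t_1,t_2,t_3,t_4)\in\mathcal H_{1,j_1}\cup\dots\cup\mathcal H_{n,j_n}$.*

P r o o f. Fix a Borel linear order on $\Omega$. After discarding an invariant null set, we have the Radon-Nikodym cocycle (see [13, Section 8]). This is a Borel function $\omega>0$ on pairs of points of the same orbit, such that $\omega(s,t)\omega(t,t')=\omega(s,t')$ and
$$\int\sum_{s\in Gt}\Phi(t,s)\,d\mu(t)=\int\sum_{s\in Gt}\Phi(s,t)\,\omega(s,t)\,d\mu(t)\tag{6}$$
for all Borel $\Phi\ge0$. Let $\Omega_0$ be the invariant set on which $\sum_{s\in Gt}\omega(s,t)=\infty$. For $t\notin\Omega_0$, the function $\omega(\cdot,t)$ attains its maximum on a nonempty finite set, which depends only on the orbit. The least points of these sets form a Borel set meeting each orbit outside $\Omega_0$ exactly once. Since the action is not smooth, $\mu(\Omega_0)>0$.

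Choose an integer-valued length function $|\cdot|$ on $G$ whose balls $\{g:|g|\le r\}$ have finite cardinality $b(r)$. Put $d(s,t)=\min\{|g|:gs=t\}$, with $d=\infty$ between different orbits. The functions
$$w_r(t)=\sum_{d(s,t)\le r}\omega(s,t)$$
increase to $\infty$ on $\Omega_0$. Starting from $D_0=0$, choose recursively $r_n>D_{n-1}$ such that
$$\mu\{t\in\Omega_0:w_{r_n}(t)<3n\,b(D_{n-1})\}\le1/n,\tag{7}$$
and put $D_n=2r_n+2D_{n-1}$. Let $\mathcal H_n$ consist of all quadruples such that
$$D_{n-1}<d(t_i,t_l)\le2r_n\qquad\text{whenever }i\ne l.$$

Call two distinct members of $\mathcal H_n$ adjacent iff an entry of one is at distance at most $D_{n-1}$ from an entry of the other. This is a Borel graph of bounded degree. By [15, Proposition 4.6], $\mathcal H_n$ has a finite partition into Borel sets $\mathcal H_{n,j}$, none of which contains two adjacent quadruples.

We prove 3.5.1). Let $A\subset\Omega_0$ be Borel with $A^4\cap\mathcal H_n=\emptyset$. A ball of radius $r_n$ contains at most $3b(D_{n-1})$ points of $A$. Otherwise we could choose among them, one after another, four points at mutual distances greater than $D_{n-1}$. Apply (6) with $\Phi$ the indicator function of $\{(t,s):s\in A,\ d(s,t)\le r_n\}$. Using (7), we get
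$$3b(D_{n-1})\ge\int_Aw_{r_n}\,d\mu\ge3n\,b(D_{n-1})\Big(\mu(A)-\frac1n\Big),$$
that is, $\mu(A)\le2/n$.

We prove 3.5.2). For $0\le k\le n$, join two points iff they belong to a common quadruple of $\mathcal H_{1,j_1}\cup\dots\cup\mathcal H_{k,j_k}$, and call the connected components *$k$-clusters*. We claim that each $k$-cluster $K$ has diameter at most $D_k$. We also claim that the equations (5) of levels at most $k$ inside $K$ have a $\{0,1\}$-valued solution taking any prescribed value at any one prescribed point of $K$.

The $0$-clusters are singletons, so this is clear for $k=0$. Assume it for $k-1$. By the diameter bound, a $(k-1)$-cluster meets at most one quadruple of $\mathcal H_{k,j_k}$, and contains at most one of its entries. So a $k$-cluster is either a $(k-1)$-cluster or the union of four of them, joined by a single quadruple. Its diameter is at most $2r_k+2D_{k-1}=D_k$.

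In the second case, first solve the equations in the $(k-1)$-cluster containing the prescribed point. This fixes the value at one entry of the joining quadruple. The vectors
$$(1,0,0,0),\quad(0,1,0,0),\quad(1,1,1,0),\quad(1,1,0,1)$$
satisfy (5), and each coordinate takes both values among them. So we can choose values at the other three entries which satisfy (5). By the inductive hypothesis, these extend to solutions on the other three clusters. This proves the claim.

The $n$-clusters are the classes of a Borel equivalence relation with finite classes. Choosing the lexicographically least solution on each of them gives a Borel function $\chi$. □

The next result is the central step.

**Proposition 3.6.** *Suppose that the action is not smooth and that $E$ is not a $\rho$-space. Then there is an increasing equivariant sublinear operator $U:\ell^1(G,R)\to R$, with $|U(x)|\le\sigma(x)$, which dominates no equivariant linear operator.*

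P r o o f. By 3.2.2), there is $u>0$ in $E$ such that $\kappa(v)>0$ whenever $v\in E$ and $0<v\le u$. Choose a sequence $(v_n)$ of such elements, having every such element as a cluster point. With $N_n$ as in Lemma 3.5, choose in $E$ pairwise disjoint
$$y_{n,1},\dots,y_{n,N_n}\in[0,v_n]\qquad\text{with}\qquad\|y_{n,j}\|\ge\kappa(v_n)/2.\tag{8}$$
For $j\ge2$, let $P_{n,j}$ be the projection of $R$ onto the band generated by the constant function $y_{n,j}$, and put $P_{n,1}=I-\sum_{j\ge2}P_{n,j}$. For fixed $n$, these band projections are disjoint and have sum $I$. They commute with $G$, and $P_{n,j}y_{n,j}=y_{n,j}$ for all $j$. Define band projections
$$Q_n=\sum_{\mathbf j=(j_1,\dots,j_n)}1_{C_{\mathbf j}}P_{1,j_1}\cdots P_{n,j_n},$$
and, for $x\in\ell^1(G,R)$, put
$$L_n(x)=\sum_hhQ_nh^{-1}x_h,\qquad U(x)=\limsup_nL_n(x).$$
Each $L_n$ is positive, linear and equivariant, and $|L_n(x)|\le\sigma(x)$. Hence $U$ is well defined, increasing, sublinear and equivariant, and $|U(x)|\le\sigma(x)$.

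Suppose that $L\le U$ is linear and equivariant. Then
$$\liminf_nL_n(x)\le L(x)\le\limsup_nL_n(x)\qquad\text{for all }x.\tag{9}$$
Let $\delta_h\in\ell^1(G,R)$ have the entry $u$ at $h$ and $0$ elsewhere, and put $q=L(\delta_1)$. By (9), $0\le q\le u$. Since $\delta_h=h\delta_1$, we have $L(\delta_h)=hq$.

We first derive the equations satisfied by $q$. For $\gamma=(g_1,g_2,g_3,g_4)\in G^4$, let
$$B_{k,j,\gamma}=\{t:(g_1^{-1}t,\dots,g_4^{-1}t)\in\mathcal H_{k,j}\},\qquad\Pi_{k,j,\gamma}=1_{B_{k,j,\gamma}}P_{k,j}.$$
For $x=\delta_{g_1}+\delta_{g_2}-\delta_{g_3}-\delta_{g_4}$ we have
$$L_n(x)=\sum_{\mathbf j}\big(1_{g_1C_{\mathbf j}}+1_{g_2C_{\mathbf j}}-1_{g_3C_{\mathbf j}}-1_{g_4C_{\mathbf j}}\big)P_{1,j_1}\cdots P_{n,j_n}u.$$
Let $n\ge k$. The projection $P_{k,j}$ annihilates the terms with $j_k\ne j$. In the remaining terms the bracket equals $1$ on $B_{k,j,\gamma}$, by 3.5.2). Thus $\Pi_{k,j,\gamma}L_n(x)=\Pi_{k,j,\gamma}u$. Band projections preserve upper and lower limits, so (9) gives
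$$\Pi_{k,j,\gamma}(g_1q+g_2q-g_3q-g_4q)=\Pi_{k,j,\gamma}u\qquad\text{for all }k,j,\gamma.\tag{10}$$

We now find a nonzero band on which one of these equations applies, while the four translates of $q$ are nearly equal. By Freudenthal's theorem, there are a nonzero component $c$ of $1_{\Omega_0}u$ and a real number $a$ such that
$$|P_c(q-au)|\le u/8.\tag{11}$$
Choose $f\in R_0$ with $0<f\le c$, represented by a Borel function with values in $[0,u]$ which vanishes outside $\Omega_0$. Let $v>0$ be an essential value of $f$. Then $v\le u$, so $\varepsilon=\kappa(v)/12$ is positive. The set
$$A=\{t:\|f(t)-v\|<\varepsilon\}$$
has positive measure, and $A\subset\Omega_0$ because $\varepsilon<\|v\|$. Fix $n$ with $\|v_n-v\|<\varepsilon$ and $2/n<\mu(A)$.

There are $j$ and $\gamma$ such that
$$B=B_{n,j,\gamma}\cap g_1A\cap g_2A\cap g_3A\cap g_4A$$
has positive measure. Otherwise the union $N$ of these countably many sets would be null. By 3.5.1), $A\setminus N$ would contain the entries of some $(t_1,\dots,t_4)\in\mathcal H_n$. Writing $t_i=g_i^{-1}t_1$, we would get $t_1\in N$, which is absurd.

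Put $z=g_1f\wedge g_2f\wedge g_3f\wedge g_4f$. For $t\in B$ we have
$$\|z(t)-v_n\|\le\sum_{i=1}^4\|f(g_i^{-1}t)-v\|+\|v-v_n\|<5\varepsilon.$$
On the other hand, (8) gives $\|y_{n,j}\|\ge(\kappa(v)-\varepsilon)/2>5\varepsilon$. By (2), $y_{n,j}\wedge z(t)\ne0$ for all $t\in B$. Hence
$$w=1_B(y_{n,j}\wedge z)>0.$$

By construction, $P_w\le\Pi_{n,j,\gamma}$ and $P_w\le P_{g_ic}$ for each $i$. Applying $g_i$ and then $P_w$ to (11), we get $|P_w(g_iq-au)|\le P_wu/8$. Together with (10), this yields
$$P_wu=P_w(g_1q+g_2q-g_3q-g_4q)\le\tfrac12P_wu.$$
So $P_wu=0$, which contradicts $0<w\le u$. □

P r o o f  o f  T h e o r e m 3.1. Clearly 3.1.1) implies 3.1.2). In view of Proposition 3.4, it remains to show that 3.1.2) implies 3.1.3). Assume 3.1.2). By Proposition 3.6, either the action is smooth or $E$ is a $\rho$-space. We have to prove amenability.

Choose $e>0$ in $E$, with $\kappa(e)=0$ if $E$ is a $\rho$-space. By 3.1.2), there is an equivariant linear operator $L:\ell^\infty(G,L^\infty(\Omega))\to R$ with $L(x)\le(\bigvee_hx_h)\,e$. Its values lie in $R_e$. Define $p:R_e\to L^\infty(\Omega)$ by
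$$p(r)=\bigwedge\{a\in L^\infty(\Omega):r\le ae\}.$$
Then $p$ is sublinear and equivariant, and $p(L(x))\le\bigvee_hx_h$. It suffices to find an equivariant linear $\pi\le p$, since $M=\pi\circ L$ then shows that the action is amenable.

If $E$ is a $\rho$-space, take $\pi(r)(t)=\varphi(r(t))/\varphi(e)$, with $\varphi$ as in 3.2.1). If the action is smooth, take any linear $\pi'\le p$. When $r\in R_e$ and $1_Ar=0$, we have $|r|\le k1_{\Omega\setminus A}e$ for some $k$, and so $1_A\pi'(r)=0$. Hence, by (1), $\pi'$ satisfies (3), and Lemma 3.3 provides $\pi$. □

An essentially free measure preserving action of a countably infinite group is never smooth, because the translates of the set $T$ would be essentially disjoint and of equal measure. So we obtain the announced converse.

**Corollary 3.7.** *Let a countably infinite group $G$ act essentially freely on a standard probability space $\Omega$, preserving the measure, and let $E\ne\{0\}$ be a separable F-lattice. Then $R(\Omega,E)$ has the Hahn-Banach property if and only if $G$ is amenable and $E$ is a $\rho$-space.*

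**Remark 2.** (a) A single irrational rotation therefore detects the $\rho$-spaces among all separable F-lattices.

(b) For $E=C[0,1]$ we have $\kappa(x)=\|x\|$ for all $x\ge0$. So in this case the construction of Proposition 3.6 gives a counterexample which uses neither Theorem 2.1 nor Theorem 2.2.

**Corollary 3.8.** *For an arbitrary group $G$, the following are equivalent.*

3.8.1) *$G$ is finite.*

3.8.2) *Every $G$-lattice has the Hahn-Banach property.*

3.8.3) *Every order continuous F-lattice on which $G$ acts by isometric lattice automorphisms has the Hahn-Banach property.*

P r o o f. If $G$ is finite and $L_0\le U$ is linear, then $|G|^{-1}\sum_hhL_0h^{-1}$ is an equivariant linear minorant of $U$. So 3.8.1) implies 3.8.2), which implies 3.8.3).

Let $G$ be infinite, and let a countably infinite subgroup $K$ act on $\Omega=[0,1]^K$ by shifts. With $\nu$ as in Theorem 2.2, $R_1=L^0(\Omega,L^0(\nu))$ is an order continuous F-lattice on which $K$ acts isometrically. By Corollary 3.7, some $K$-equivariant sublinear operator $U_1:X_1\to R_1$ has no $K$-equivariant linear minorant.

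Let $R_2$ consist of the functions $f:G\to R_1$ such that
$$f(gk)=k^{-1}f(g)\quad(g\in G,\ k\in K),\qquad\|f\|=\sum_{gK\in G/K}\|f(g)\|<\infty.$$
This is an order continuous F-lattice, on which $G$ acts isometrically by left translations. Let $X_2$ consist of the $X_1$-valued functions which satisfy the same identity and are supported on finitely many cosets. Then $U_2(f)=U_1\circ f$ is a $G$-equivariant sublinear operator from $X_2$ into $R_2$.

For $x\in X_1$, define $f_x\in X_2$ by $f_x(k)=k^{-1}x$ on $K$ and $f_x=0$ elsewhere. Note that $f_{kx}=kf_x$ for $k\in K$. If $L\le U_2$ were linear and $G$-equivariant, then $x\mapsto L(f_x)(1)$ would be a $K$-equivariant linear minorant of $U_1$. So 3.8.3) fails. □

## 4. Applications to Optimization Problems

We now show that 3.1.3) is also the exact condition for the existence of equivariant multipliers. The passage from the Hahn-Banach theorem to multipliers follows the cone construction of [21], as used in [5, 7].

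**Assumptions 4.1.** Let $X$ and $Y$ be $G$-spaces, and let $Y$ be preordered by an invariant convex cone $\mathcal K$ containing $0$. Let $D\subset X$ be convex and invariant, and let $U_0:D\to R$ and $H:D\to Y$ be convex and equivariant. We assume the constraint qualification

4.1.1) $0$ is an algebraic interior point of $H(D)+\mathcal K$.

**Problem I.** Find $x_0\in D$ with $H(x_0)\le0$ such that $U_0(x_0)\le U_0(x)$ whenever $x\in D$ and $H(x)\le0$.

Let $U$ and $V$ be convex equivariant $R$-valued maps, defined on convex invariant subsets $D(U)$ and $D(V)$ of a $G$-space. We call $(U,V)$ a *qualified pair* iff $0$ is an algebraic interior point of $D(U)-D(V)$. By $\partial U(x_0)$ we denote the set of all equivariant linear $L$ such that $L(x-x_0)\le U(x)-U(x_0)$ on $D(U)$.

**Theorem 4.2.** *Let $G$, $\Omega$, $E$ and $R$ be as in Theorem* 3.1. *Each of the following statements is equivalent to* 3.1.3).

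4.2.1) (Farkas theorem) *Whenever Assumptions* 4.1 *hold and $U_0\ge0$ on $\{H\le0\}$, there is a positive equivariant linear $L_0:Y\to R$ with $U_0+L_0\circ H\ge0$ on $D$.*

4.2.2) (Kuhn-Tucker theorem) *Whenever Assumptions* 4.1 *hold and $x_0$ solves Problem I, there is a positive equivariant linear $L_0:Y\to R$ such that*
$$U_0(x_0)+L(H(x_0))\le U_0(x_0)+L_0(H(x_0))\le U_0(x)+L_0(H(x))$$
*for all $x\in D$ and all positive equivariant linear $L:Y\to R$.*

4.2.3) (Sandwich theorem) *For every qualified pair with $U+V\ge0$ on $D(U)\cap D(V)$, there are an equivariant linear $L$ and $u_0\in R$ such that $L-u_0\le U$ on $D(U)$ and $L-u_0\ge-V$ on $D(V)$.*

4.2.4) (Moreau-Rockafellar formula) *For every qualified pair and every $x_0\in D(U)\cap D(V)$ at which $\partial U(x_0)$ and $\partial V(x_0)$ are nonempty,*
$$\partial(U+V)(x_0)=\partial U(x_0)+\partial V(x_0).$$

P r o o f. By Theorem 3.1, it is enough to prove the following implications.

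*3.1.1) implies 4.2.1).* For $y\in Y$, put
$$S_y=\{r\in R:\lambda H(x)\le y\text{ and }\lambda U_0(x)\le r\text{ for some }\lambda>0,\ x\in D\}.$$
These sets are nonempty by 4.1.1). Convexity gives $S_y+S_{y'}\subset S_{y+y'}$, and by hypothesis $S_0\subset R^+$. Since $S_y+S_{-y}\subset R^+$, each $S_y$ is bounded below. Also $S_{\lambda y}=\lambda S_y$ for $\lambda>0$, and $S_{gy}=gS_y$. So $p(y)=\bigwedge S_y$ is sublinear and equivariant.

Take an equivariant linear $L_0$ with $-L_0\le p$. For $x\in D$, $y\in\mathcal K$ and $k\ge0$ we get
$$-L_0(H(x)+ky)\le U_0(x).$$
The case $k=0$ is the required inequality. Letting $k\to\infty$ shows that $L_0(y)\ge0$.

*4.2.1) implies 4.2.2).* The element $U_0(x_0)$ is the minimum of an invariant set, so it is fixed by $G$. Apply 4.2.1) to $U_0-U_0(x_0)$. Evaluating at $x_0$ gives $L_0(H(x_0))=0$, and both inequalities follow.

*4.2.2) implies 3.1.2).* Let $U_0$ be increasing, sublinear and equivariant on a $G$-lattice $X$. Take $D=Y=X$, $\mathcal K=X^+$ and $H(x)=-x$. Then $x_0=0$ solves Problem I, and the second inequality in 4.2.2) says that $L_0\le U_0$.

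*4.2.1) implies 4.2.3).* Take $D=D(U)\times D(V)$, $\mathcal K=\{0\}$, $H(x,x')=x'-x$ and $U_0(x,x')=U(x)+V(x')$. We obtain an equivariant linear $L$ with
$$L(x)-U(x)\le L(x')+V(x')\qquad\text{for all }(x,x')\in D.$$
Let $u_0$ be the supremum of the left-hand side.

*4.2.3) implies 4.2.4).* The inclusion "$\supset$" is immediate. Let $S\in\partial(U+V)(x_0)$. Then $r=(U+V-S)(x_0)$ is the minimum of $U+V-S$, so it is fixed by $G$. Applying 4.2.3) to $U-S-r$ and $V$, we get an equivariant linear $L$ with
$$L(x-x')\le U(x)-S(x)-r+V(x').$$
Taking $x'=x_0$ gives $S+L\in\partial U(x_0)$. Taking $x=x_0$ gives $-L\in\partial V(x_0)$.

*4.2.4) implies 3.1.1).* Let $p:X\to R$ be sublinear and equivariant. On $R\oplus X$ and on $R\oplus\{0\}$, respectively, define
$$U(r,x)=(r+p(x))^+,\qquad V(r,0)=-r.\tag{12}$$
This is a qualified pair. The zero operator belongs to $\partial U(0)$ and to $\partial(U+V)(0)$, and $(r,x)\mapsto-r$ belongs to $\partial V(0)$. Hence there is an equivariant linear $L$ with $L\in\partial U(0)$ and $-L\in\partial V(0)$, that is,
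$$L\le U,\qquad L(r,0)=r\quad\text{for all }r\in R.\tag{13}$$
Then $L(0,x)-p(x)=L(-p(x),x)\le0$. So $p$ dominates the equivariant linear operator $L(0,\cdot)$. □

Finally, we check that the counterexamples meet the additional requirements made in [7]. There the domain $X$ is a vector lattice containing $R$, all functions are defined on $R$, and a local order boundedness condition is imposed.

**Corollary 4.3.** *The equivariant versions of* [7, Theorems 3.1–3.7 and 4.3] *become false if the hypothesis that $R$ is a $\rho$-space is omitted. This is so even if $G=\mathbb Z$ and both $X$ and $R$ are super Dedekind complete with the $d$-property.*

P r o o f. Let $\mathbb Z$ act on the circle $\Omega$ by an irrational rotation, and let $R=L^0(\Omega,L^0(\nu))$, with $\nu$ as in Theorem 2.2. Let $p:\ell^1(\mathbb Z,R)\to R$ be the operator of Proposition 3.6. Put $X=R\oplus\ell^1(\mathbb Z,R)$, and identify $R$ with the first summand.

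With the F-norm $\big\||r|+\sigma(x)\big\|$, the space $X$ is an F-lattice. It is order continuous, because $R$ is and because the tails of the series $\sigma(x)$ tend to $0$ uniformly on order intervals. So $X$ and $R$ are super Dedekind complete and have the $d$-property.

The functions $U$ and $V$ of (12) and the function $U_0(r,x)=p(x)$ are order bounded on order intervals. Their domains are subspaces containing $R$, so $0$ is an algebraic relative interior point of each of them. Moreover, $U+V$ has minimum $0$ at the origin.

Each of the sandwich, duality, optimality and Moreau-Rockafellar statements [7, Theorems 3.2–3.5], applied to $U$ and $V$, would give an equivariant linear $L$ satisfying (13), by positive homogeneity. So would the extension theorem [7, Theorem 3.7], applied to $U$ and the identity of $R$. The statements [7, Theorems 3.1 and 3.6], applied to $U_0$, would give an equivariant linear minorant of $U_0$. So would [7, Theorem 4.3], applied to $U_0$ and the single constraint $-(r,x)\le0$. In every case $p$ would dominate an equivariant linear operator, contrary to Proposition 3.6. □
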